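\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\newendproof}{\hspace{10pt}\rule{6pt}{6pt}\medskip}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\R}{{\mathbb R}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\eps}{\varepsilon}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defini}{Definition}[section]

\begin{document}

\begin{frontmatter}

\title{The smoothed complexity of strong Nash equilibria with any number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time needed to decide whether a finite game has a strong Nash equilibrium after its payoffs have been randomly perturbed. Braggion, Gatti, Lucchetti and Sandholm placed the two--player problem in Smoothed--$\mathcal{P}$ and asked what happens with more players. We determine the answer up to a constant factor in the exponent. With $n$ players and $m$ actions each, the smoothed complexity is $(n+m)^{\Theta(n\min\{n,m\})}$. The upper bound is unconditional. The lower bound holds, for $n$ above an absolute constant, under the randomized Exponential Time Hypothesis. In terms of the number $N$ of outcomes, the complexity is $N^{\Theta(n)}$ for fixed $n$, it is $N^{\Theta(\log\log N)}$ for two--action games, and it is $N^{\Theta(\log N)}$ over all games. Thus the general problem is not in Smoothed--$\mathcal{P}$, although the input lists every payoff. These lower bounds hold even if every player has a strictly dominant action. Finally, we show that two--action games require time $N^{\Omega(\log\log N)}$ even under perturbations of constant size.
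\end{abstract}

\end{frontmatter}

\section{Introduction}

A \emph{strong Nash equilibrium}~\cite{A} is a strategy profile from which no coalition can deviate to the strict benefit of all its members. Such a profile need not exist, as the prisoners' dilemma shows, and deciding whether it does is hard in the worst case. The problem is $\mathcal{NP}$--complete with two players~\cite{CS,GRS1} and $\exists\R$--complete with any fixed number $n\ge3$ of players~\cite{BH}. This hardness comes from equilibria in mixed strategies, which generic games do not have~\cite{D}. It is therefore natural to ask whether it survives a small random perturbation of the payoffs, in the sense of smoothed analysis~\cite{ST}.

Braggion, Gatti, Lucchetti and Sandholm~\cite{BGLS} proved that with two players it does not. The payoff pairs in the support of a strong Nash equilibrium are collinear, a perturbation destroys this property, and its absence can be checked quickly. So the problem is in Smoothed--$\mathcal{P}$, in contrast with the problem of finding a Nash equilibrium, which stays hard under perturbation~\cite{CDT,BBHR}. An earlier preprint~\cite{GRS2} had asserted the same conclusion for any constant number of players, on the ground that the payoff vectors in the support lie on a hyperplane. A three--player example in~\cite{BGLS} contradicts that assertion about hyperplanes, and~\cite{BGLS} leaves the smoothed complexity with three or more players open.

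Our main result settles this question. Games are given by their full payoff tables, and $N$ denotes the number of outcomes. For $n$ players with $m$ actions each, we give an exact algorithm with smoothed running time
\[
(n+m)^{O(n\min\{n,m\})}.
\]
We then prove that the exponent is optimal up to a constant factor, whatever the relative size of $n$ and $m$, under the randomized Exponential Time Hypothesis (ETH). The principal cases are the following.
\begin{center}
\begin{tabular}{l|l}
class of games & smoothed complexity\\ \hline
fixed number $n$ of players & $N^{\Theta(n)}$\\
two actions per player & $N^{\Theta(\log\log N)}$\\
all games, with action sets of any sizes & $N^{\Theta(\log N)}$
\end{tabular}
\end{center}
Hence the problem is in Smoothed--$\mathcal{P}$ for every fixed number of players, and it leaves Smoothed--$\mathcal{P}$ when the number of players grows, even if each of them has only two actions. In our hard games every player has a strictly dominant action. The unique Nash equilibrium is then evident, and the whole difficulty is to decide whether it is Pareto efficient, that is, whether or not the game is a prisoners' dilemma. So on these games the comparison between Nash and strong Nash equilibrium is the reverse of the one found in~\cite{BGLS}.

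The lower bounds above use perturbations that shrink as $n$ grows. With a further construction we show that perturbations of constant size do not help either: two--action games still require time $N^{\Omega(\log\log N)}$, and general games require time $N^{\Omega(\log N/\log\log N)}$. All our lower bounds apply also to algorithms that fail with probability $1/3$.

The closest earlier lower bound is due to Hansen, Hansen, Miltersen and S{\o}rensen~\cite{HHMS}. Building on~\cite{Borgs}, they showed that under ETH the minmax value of a player with $k$ actions against two opponents with $m$ actions requires time $m^{\Omega(k)}$. Their reduction spends separate constraints on each opponent. A coalition of $n$ players has only $n$ payoffs with which to impose constraints, while we must control up to $n^2$ probabilities. Our first tool (Lemma~\ref{rigid}) controls $d$ probabilities for each of arbitrarily many players with $2d+1$ constraints in all. Our second tool (Proposition~\ref{few}) stores $\Omega(\log n)$ bits in each probability, by forcing the probabilities to form permutations. Permutations are a known source of $2^{\Omega(k\log k)}$ lower bounds~\cite{LMS}, and the product equations that we use to obtain them resemble those with which McKelvey and McLennan construct games with many equilibria~\cite{MM}. The idea of averaging out constant noise by forcing the players to randomize is taken from~\cite{BBHR}. Our algorithm combines the small--support verification of~\cite{GRS1,HHMS} with dimension counts in the spirit of~\cite{D,BGLS}. Its additional ingredient is a test of bounded size that excludes all large supports at once. Worst--case hardness results for correlated relaxations of strong equilibrium, which are different problems, appear in~\cite{LFO}.

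\section{Preliminaries}

A game has $n\ge2$ players. Player $i$ has a set $A_i$ of $m_i\ge2$ actions and a payoff function $U_i$ on the set $A_1\times\dots\times A_n$ of \emph{outcomes}. Her simplex of mixed strategies is $\Delta_i$, and $S(x_i)$ is the support of $x_i\in\Delta_i$. The expected payoffs at a profile $x$ are $v(x)=(v_1(x),\dots,v_n(x))$. As in~\cite{BGLS}, players randomize independently, also when they deviate together.

\begin{defini}
A {\rm deviation} of a coalition $C$ from a profile $x$ is a profile $y\ne x$ that agrees with $x$ outside $C$. The profile $x$ is a {\rm strong Nash equilibrium} if no coalition has a deviation that strictly benefits all its members. It is a {\rm super strong Nash equilibrium} if no coalition has a deviation that harms no member and strictly benefits one.
\end{defini}

For any function $f$ on outcomes we write $f(x)$ for its expectation at $x$. The functions of $x$ that arise in this way are exactly those that are affine in each $x_i$. If $f$ and $g$ depend on disjoint sets of players, then $(fg)(x)=f(x)g(x)$. If $|f|\le1$, then
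\begin{equation}\label{lip}
|f(x)-f(y)|\le\sum_i\|x_i-y_i\|_1 .
\end{equation}
We write $[\,\cdot\,]$ for the indicator of a statement, and logarithms are in base $2$ unless indicated. Put
\[
N=\prod_i m_i,\qquad M=\sum_i m_i,\qquad K=\sum_i\min\{n,m_i\}\log(n+m_i).
\]
Then $M\le N$. Since $t/\log(2t)$ increases for $t\ge2$, the $i$--th term of $K$ is at most $n\log(2m_i)\le2n\log m_i$. Therefore
\begin{equation}\label{Kbound}
n\le\log N\le K\le 2n\log N\le2(\log N)^2 .
\end{equation}

To speak of running times on a Turing machine, we discretize the uniform perturbation with polynomially many bits.

\begin{defini}
Let $\sigma>0$ be rational. The {\rm $\sigma$--perturbation} of a game adds to every payoff, independently, a number chosen uniformly among $2^{M^5}$ equally spaced points from $-\sigma$ to $\sigma$. The {\rm smoothed running time} of an algorithm is the worst case, over games with rational payoffs in $[-1,1]$, of its expected running time on the $\sigma$--perturbation.
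\end{defini}

All running times are stated up to a factor polynomial in the length of the input. A problem is in Smoothed--$\mathcal{P}$ if some algorithm that is always correct has smoothed running time polynomial in $N$ and $1/\sigma$. Our lower bounds exclude a weaker kind of algorithm.

\begin{defini}
An algorithm {\rm handles $\sigma$--perturbations in time $T$} on a class of games if the following holds for every game of the class with rational payoffs in $[-1,1]$. With probability at least $2/3$, over the perturbation and its own coins, it correctly decides within time $T$ whether the $\sigma$--perturbation has a strong Nash equilibrium.
\end{defini}

By Markov's inequality, an always correct algorithm with smoothed running time $T$ handles $\sigma$--perturbations in time $3T$.

The \emph{randomized ETH} states that, for some $\delta>0$, no bounded--error randomized algorithm decides the satisfiability of 3--CNF formulas with $s$ clauses in time $O(2^{\delta s})$. By the sparsification lemma, it does not matter whether one counts clauses or variables~\cite{IPZ}.

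We use two facts from real algebraic geometry~\cite{R,BPR}. Both concern Boolean combinations of $p$ polynomial equations and inequalities, with rational coefficients and degree at most $D\ge2$.
\begin{itemize}
\item If there are $u$ variables, the existence of a real solution can be decided in time $(pD)^{O(u)}$.
\item If there are $u$ free variables and $u$ universally quantified ones, the existence of a solution can be decided, and an algebraic solution found, in time $(pD)^{O(u^3)}$.
\end{itemize}

\section{Finding strong Nash equilibria in perturbed games}

An exact algorithm cannot simply assume that mixed strong Nash equilibria are absent. It has to certify their absence without going through all supports. In this section we show how to do so in time $2^{O(K)}$.

\subsection{Necessary conditions for mixed strong Nash equilibria}

We begin with the Karush--Kuhn--Tucker conditions, in the form that we need.

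\begin{lemma}\label{kkt}
Suppose that no deviation of $C$ from $x$ strictly benefits all its members. Then there is a probability vector $\lambda$, supported in $C$, such that $x_l$ maximizes $\lambda\cdot v(\cdot,x_{-l})$ on $\Delta_l$ for every $l\in C$.
\end{lemma}
\pf
Consider the vectors $\sum_{l\in C}\big(v(w_l,x_{-l})-v(x)\big)$, with $w_l\in\Delta_l$, restricted to the coordinates in $C$. They form a convex set. Each is the derivative of the members' payoffs in a feasible direction, so none is strictly positive. Separate this set from the open positive orthant by a vector $\lambda$, and let the $w_l$ differ from the $x_l$ one at a time.\newendproof

The following three conditions involve only $O(n)$ actions of each player.
\begin{description}
\item[Condition 1.] Some $U_i$ takes the same value at two outcomes that differ only in the action of $i$.
\item[Condition 2.] There are a profile $x$ whose supports all have size less than $4n$, and players $i\ne j$ with $|S(x_i)|\ge2$, such that $v_l(\cdot,x_{-l})$ is constant on $S(x_l)$ for every $l$, and $v_j(\cdot,x_{-i})$ is constant on $S(x_i)$.
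\item[Condition 3.] There are a player $i$, a set $T\subseteq A_i$ of size $4n$, probability vectors $\lambda^1,\lambda^2\in\R^n$, and distinct profiles $y^1=(y^1_i,y_{-i})$ and $y^2=(y^2_i,y_{-i})$ whose supports all have size at most $n+1$, with the following properties. The function $\lambda^1\cdot v(\cdot,y_{-i})$ is constant on $T$, and $\lambda^h\cdot v(\cdot,y^h_{-l})$ is constant on $S(y_l)$ for $h=1,2$ and every $l\ne i$.
\end{description}

\begin{prop}\label{necessary}
A game with a strong Nash equilibrium that is not pure satisfies one of Conditions 1--3.
\end{prop}
\pf
Let $x$ be such an equilibrium. If exactly one player randomizes, her indifference gives Condition~1.

Suppose next that two players $i,j$ randomize and all supports have size less than $4n$. Apply Lemma~\ref{kkt} to $\{i,j\}$, and name the two players so that $\lambda_j>0$. Both $\lambda_iv_i+\lambda_jv_j$ and $v_i$ are constant as the action of $i$ ranges over $S(x_i)$. Hence so is $v_j$, and Condition~2 holds.

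Suppose finally that $|S(x_i)|\ge4n$ for some $i$. By Carath\'eodory's theorem, any one strategy in a profile can be replaced by a strategy with at most $n+1$ actions without changing the payoff vector. Doing this in turn for all $l\ne i$, we get $y_{-i}$ with $v(x_i,y_{-i})=v(x)$. The polytope
\[
\{w\in\Delta_i:\ v(w,y_{-i})=v(x)\}
\]
is defined by nonnegativity and $n+1$ equations, so its vertices have supports of size at most $n+1$. It contains $x_i$, which is not a vertex. Hence it has two distinct vertices $y_i^1,y_i^2$.

The profiles $y^1,y^2$ have payoff vector $v(x)$, so Lemma~\ref{kkt} applies to them and to the grand coalition. It gives $\lambda^1,\lambda^2$ with the required property for all $l\ne i$. Moreover, $y_i^1$ maximizes $\lambda^1\cdot v(\cdot,y_{-i})$, and $x_i$ attains the same value. So this function is constant on $S(x_i)$, and Condition~3 holds with any $T\subseteq S(x_i)$ of size $4n$.\newendproof

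\subsection{The conditions fail after perturbation}

The next lemma is a quantitative form of counting equations against unknowns.

\begin{lemma}\label{count}
Let $\Lambda(\theta)$ be an $r\times Z$ matrix whose entries are polynomials of degree at most $n$ in fewer than $r$ real variables $\theta$. Let $U\in\R^Z$ have independent entries, none of which takes any value with probability above $\rho$. Then the probability that, for some $\theta$, the matrix $\Lambda(\theta)$ has rank $r$ and $\Lambda(\theta)U=0$ is at most $(Zr^2n)^r\rho$.
\end{lemma}
\pf
Fix a set $J$ of $r$ columns and condition on the entries of $U$ outside $J$. Let $g(\theta)$ be the minor on $J$. If $g(\theta)\ne0$ and $\Lambda(\theta)U=0$, Cramer's rule gives $U_J=(f_1(\theta),\dots,f_r(\theta))/g(\theta)$, where $g$ and the $f_j$ are fixed polynomials of degree at most $rn$.

Put $D=(r^2n)^{r-1}$. The $(D+1)^r$ products $\prod_jf_j^{e_j}g^{D-e_j}$, with $0\le e_j\le D$, have degree at most $r^2nD$. They lie in a space of dimension at most $(r^2nD+1)^{r-1}\le D(D+1)^{r-1}$, so they are linearly dependent. Thus $U_J$ must be a zero of a fixed nonzero polynomial of degree at most $D$ in each of its $r$ variables. By induction on the number of variables, this has probability at most $rD\rho$. Now sum over the at most $Z^r$ choices of $J$.\newendproof

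\begin{prop}\label{unlikely}
The $\sigma$--perturbation of any game satisfies one of Conditions 1--3 with probability at most $2^{O(M^3)-M^5}$.
\end{prop}
\pf
Let $\rho=2^{-M^5}$. Condition~1 has probability at most $nN^2\rho$. For the other two conditions, fix the players, the supports and $T$. We regard the payoffs as a vector $U\in\R^n\otimes\R^{A_1}\otimes\dots\otimes\R^{A_n}$ and identify actions with unit vectors. Constancy on a set $S$ amounts to $|S|-1$ linear equations in $U$, one for each difference $a-a_0$, where $a_0\in S$ is fixed and $a\in S\setminus\{a_0\}$. Let $V_l\subset\R^{A_l}$ be the space of vectors with zero sum. Every $w\in\Delta_l$ gives a decomposition $\R^{A_l}=\R w\oplus V_l$.

\emph{Condition 2}. The profile $x$ has $p=\sum_l(|S(x_l)|-1)$ parameters, and there are $p+|S(x_i)|-1>p$ equations. Decompose every factor as $\R x_l\oplus V_l$. The equations on $S(x_l)$ lie in the summand in which $V_l$ is the only zero--sum factor, and these summands are different for different $l$. The two families of equations on $S(x_i)$ concern the payoffs of different players. So all the equations are linearly independent.

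\emph{Condition 3}. Put $p=\sum_{l\ne i}(|S(y_l)|-1)$. The profiles and the weights have at most $p+2n+2(n-1)=p+4n-2$ parameters, and there are $2p+4n-1$ equations. Decompose the factors $l\ne i$ as $\R y_l\oplus V_l$. The equations on $T$ are independent, and lie in the summand with no factor $V_l$. Those on $S(y_l)$ lie in the summand whose only such factor is $V_l$. Up to the order of the factors, they are
\[
\lambda^h\otimes y_i^h\otimes(a-a_0)\otimes\bigotimes_{j\ne i,l}y_j .
\]
Distinct probability vectors are not proportional, so $\lambda^1\otimes y_i^1$ and $\lambda^2\otimes y_i^2$ are independent. Again all the equations are linearly independent.

In both cases Lemma~\ref{count} applies with $r=O(n^2)$ and $Z=nN\le2^{2M}$. There are $2^{O(M)}$ choices of players and sets, and the claim follows.\newendproof

\subsection{The algorithm}

\begin{algorithm}[h]\caption{Strong Nash equilibrium with $n$ players}\label{alg}
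\begin{algorithmic}[1]
\ForAll{outcomes $a$}
\If{$a$ is a strong Nash equilibrium}
\State \textbf{return} $a$
\EndIf
\EndFor
\If{none of Conditions 1--3 holds}
\State \textbf{return} ``no strong Nash equilibrium''
\EndIf
\State solve the problem by quantifier elimination
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{upper}
Algorithm~\ref{alg} always finds a strong Nash equilibrium or correctly reports that there is none. Its smoothed running time is $2^{O(K)}$, for every $\sigma>0$.
\end{thm}
\pf
Correctness follows from Proposition~\ref{necessary}.

By Carath\'eodory's theorem, in line~2 it suffices to consider deviations with supports of size at most $n+1$. Thus lines~2 and~6 involve only sets of at most $4n$ actions. Player $i$ has at most $(m_i+1)^{\min\{4n,m_i\}}$ such sets. Using (\ref{Kbound}), there are $2^{O(K)}$ choices of outcome, coalition, players and sets. Each choice leaves a system of $O(n^2)$ polynomial conditions, of degree at most $n$, in $O(\sum_i\min\{n,m_i\})$ variables. It can be decided in time $2^{O(K)}$.

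In line~9, the definition of a strong Nash equilibrium is a formula with $M$ free variables, $M$ universal variables and $2^{O(M)}$ polynomials of degree at most $n$. It is solved in time $2^{O(M^4)}$. By Proposition~\ref{unlikely}, the contribution of this line to the expected time is $2^{O(M^4)-M^5}=O(1)$.\newendproof

By (\ref{Kbound}) we obtain the following.

\begin{cor}
Finding a strong Nash equilibrium has smoothed complexity $N^{O(n)}$, hence $N^{O(\log N)}$. For every fixed number of players, the problem is in Smoothed--$\mathcal{P}$.
\end{cor}

The same holds for super strong Nash equilibria: they are strong, so only the formulas in lines~2 and~9 change. For the continuous perturbations of~\cite{BGLS}, we may take $\rho=0$ in Lemma~\ref{count}, and line~9 is reached with probability zero.

\section{Setting with a growing number of players}

We now prove that the exponent $K$ cannot be improved. We first encode a formula in a few inequalities on mixed strategies, and then turn the inequalities into the incentives of a coalition.

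\begin{defini}
A {\rm system} consists of some players, called {\rm workers}, with finite action sets, and of functions $F_1,\dots,F_k$ from their outcomes to $[-1,1]$, called {\rm tests}. It {\rm represents} a formula $\varphi$ with {\rm gap} $\gamma\in(0,1]$ if:
\begin{itemize}
\item when $\varphi$ is satisfiable, some mixed profile $x$ has $F_r(x)\ge0$ for all $r$;
\item when $\varphi$ is unsatisfiable, every mixed profile $x$ has $F_r(x)\le-\gamma$ for some $r$.
\end{itemize}
\end{defini}

\subsection{Many equations from few tests}

\begin{lemma}\label{rigid}
Let $z_1,\dots,z_w$ be maps from outcomes to $[-1,1]^d$ that depend on pairwise disjoint sets of workers. There are $2d+1$ tests with the following properties. They all vanish at $x$ if $z_1(x)=\dots=z_w(x)=0$. If they all exceed $-\gamma$ at $x$, where $0<\gamma\le1$, then $\sum_i\|z_i(x)\|_2^2\le2dw^2\gamma$.
\end{lemma}
\pf
Take the $d$ coordinates of $\frac1w\sum_iz_i$, their negatives, and $\frac1{dw^2}\sum_{i\ne j}z_i\cdot z_j$. For $i\ne j$, the expectation of $z_i\cdot z_j$ at $x$ is $z_i(x)\cdot z_j(x)$. This gives the first claim. The second follows from
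\[
\sum_i\|z_i(x)\|_2^2=\Big\|\sum_iz_i(x)\Big\|_2^2-\sum_{i\ne j}z_i(x)\cdot z_j(x)\le dw^2\gamma^2+dw^2\gamma .
\]
\newendproof

The number of tests does not depend on $w$. We can therefore make many players copy many others, and then impose any number of equations through one sum of squares.

\begin{lemma}\label{squares}
Let $e_1,\dots,e_E$ be functions, with values in $[-1,1]$, on the outcomes of $w$ workers with $d+1$ actions each. Let $0<\eta\le1$ and $\gamma=\big(\eta^2/(4dw^2E)\big)^2$. There are $2d+2$ tests on $2w$ workers with $d+1$ actions each such that:
\begin{itemize}
\item if all the $e_j$ vanish at some mixed profile, then so do all the tests;
\item if $\max_j|e_j(x)|\ge\eta$ for every $x$, then at every profile some test is at most $-\gamma$.
\end{itemize}
\end{lemma}
\pf
Call the actions $0,\dots,d$. Give each worker a twin, and write profiles as $(x,x')$. Apply Lemma~\ref{rigid} to $z_i=(x_i(g)-x'_i(g))_{g=1,\dots,d}$, and add the test
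\[
R(x,x')=-\frac1E\sum_je_j(x)e_j(x').
\]
If $x$ is a common zero of the $e_j$, all tests vanish at $(x,x)$. For the second claim, suppose that the first $2d+1$ tests exceed $-\gamma$. By the Cauchy--Schwarz inequality,
\[
\sum_i\|x_i-x_i'\|_1\le2\sum_i\|z_i\|_1\le2\sqrt{dw}\sqrt{2dw^2\gamma}\le3dw^2\sqrt\gamma .
\]
By (\ref{lip}), $R\le-\eta^2/E+3dw^2\sqrt\gamma=-dw^2\sqrt\gamma\le-\gamma$.\newendproof

\subsection{Encoding formulas in mixed strategies}

Let $\varphi$ be a 3--CNF formula with $s$ clauses. We use the standard reformulation of $\varphi$ as a labelling problem. There are $L$ left \emph{slots} and $L$ right slots, each to receive a \emph{label} in $\{0,\dots,q-1\}$, where
\begin{equation}\label{capacity}
L\lfloor\log_3q\rfloor\ge3s .
\end{equation}
A label is read through its last $\lfloor\log_3q\rfloor$ ternary digits. Assign to every clause a digit on the left, which names one of its literals. Assign to every variable a digit on the right, which means ``false'' if it is $0$ and ``true'' otherwise. A labelled left slot and a labelled right slot \emph{conflict} if the first names a literal that the second makes false. Then $\varphi$ is satisfiable if and only if all slots can be labelled without conflicts.

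The first encoding is suited to games with many actions. Its case $t=1$ is essentially the reduction of~\cite{HHMS}.

\begin{prop}\label{many}
If $td\lfloor\log_3q\rfloor\ge3s$, then $\varphi$ is represented with gap $\gamma=1/(32d^3t^2)$ by a system with $2d+2$ tests and $2t$ workers, each with $dq$ actions.
\end{prop}
\pf
There are $t$ left and $t$ right workers. Each owns $d$ slots on her side, and her action is one of these slots together with a label for it. Let $z_i$ be the indicator vector of the slot chosen by $i$, minus $(1/d,\dots,1/d)$. Take the tests of Lemma~\ref{rigid}. As the last test, take $-1/t^2$ times the number of left--right pairs of workers whose actions conflict.

Given a labelling without conflicts, let every worker choose one of her slots uniformly and announce its label. All tests vanish.

Now let $\varphi$ be unsatisfiable, and suppose that the first $2d+1$ tests exceed $-\gamma$ at $x$. Then $\sum_i\|z_i(x)\|_2^2\le8dt^2\gamma=1/(4d^2)$, so every slot is chosen by its owner with probability at least $1/(2d)$. Label the slots independently, each according to its owner's strategy conditioned on that slot. There is always a conflict, so the conditional conflict probabilities of all left--right pairs of slots sum to at least $1$. Hence the last test is at most $-1/(4d^2t^2)\le-\gamma$.\newendproof

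With few actions, the labels have to be stored in the probabilities themselves.

\begin{prop}\label{few}
Let $\ell\ge4$ be even. If $td(\ell/2)\lfloor\log_3\ell\rfloor\ge3s$, then $\varphi$ is represented with gap $(td\ell)^{-O(\ell)}$ by a system with $2d+2$ tests and $8t\ell$ workers, each with $d+1$ actions.
\end{prop}
\pf
Take $4t$ \emph{blocks} of $\ell$ workers each, with actions $0,\dots,d$. Group the blocks into $t$ left couples and $t$ right couples. A slot is a tuple $(B,B',g,i)$, where $(B,B')$ is a couple, $1\le g\le d$ and $1\le i\le\ell/2$. Labels are residues modulo $\ell$. Thus (\ref{capacity}) holds. Let $X_{B,g,i}$ be $d\ell$ times the probability that the $i$--th worker of block $B$ plays $g$.

Step 1. We write down the equations. For $\alpha\in\{1,\dots,\ell\}$, put
\[
P_{B,g}^\alpha=\prod_{j=1}^\ell(X_{B,g,j}-\alpha),\qquad Q_{B,g,i}^\alpha=\prod_{j\ne i}(X_{B,g,j}-\alpha).
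\]
We impose all the equations $P^\alpha_{B,g}=0$. In addition, suppose that a left slot $(B_1,B_2,g,i)$ with label $\alpha_1+\alpha_2$ conflicts with a right slot $(B_3,B_4,g',i')$ with label $\alpha_3+\alpha_4$. For every such choice of slots and of $\alpha_1,\dots,\alpha_4$ we impose
\begin{equation}\label{conflict}
Q_{B_1,g,i}^{\alpha_1}\,Q_{B_2,g,i}^{\alpha_2}\,Q_{B_3,g',i'}^{\alpha_3}\,Q_{B_4,g',i'}^{\alpha_4}=0 .
\end{equation}
The four blocks are distinct, so every left--hand side is affine in the strategy of each worker. There are $(td\ell)^{O(1)}$ equations, and their left--hand sides have absolute value at most $W=(d\ell)^{4\ell}$.

Step 2. We show that a labelling without conflicts gives a solution. Fix a couple $(B,B')$ and $g$. For $i=1,\dots,\ell/2$ in turn, choose $X_{B,g,i}$ and $X_{B',g,i}$ in $\{1,\dots,\ell\}$ so that their sum modulo $\ell$ is the label of $(B,B',g,i)$, and neither repeats an earlier value in its own block. This is possible because at most $2(i-1)<\ell$ of the $\ell$ choices are excluded. Complete both sequences to permutations of $1,\dots,\ell$. These values define mixed strategies, since each of the actions $1,\dots,d$ receives probability at most $1/d$.

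All the $P^\alpha_{B,g}$ vanish. Moreover, $Q_{B,g,i}^\alpha\ne0$ only if $X_{B,g,i}=\alpha$. A violation of (\ref{conflict}) would therefore be a conflict in the labelling.

Step 3. We show that, if all left--hand sides have absolute value less than $6^{-\ell}$ at some profile, then $\varphi$ is satisfiable. Fix $B$ and $g$. For every $\alpha$, some $j$ has $|X_{B,g,j}-\alpha|<1/6$. Different values of $\alpha$ need different $j$. Hence there is a permutation $\pi_{B,g}$ with $|X_{B,g,j}-\pi_{B,g}(j)|<1/6$ for all $j$. For $\alpha=\pi_{B,g}(i)$ it follows that $|Q^\alpha_{B,g,i}|\ge(5/6)^\ell$.

Give the slot $(B,B',g,i)$ the label $\pi_{B,g}(i)+\pi_{B',g}(i)$. A conflict would yield an equation (\ref{conflict}) whose left--hand side has absolute value at least $(5/6)^{4\ell}>6^{-\ell}$. So there is no conflict.

Step 4. Divide the equations by $W$, and apply Lemma~\ref{squares} with $w=4t\ell$ and $\eta=6^{-\ell}/W$.\newendproof

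In both propositions, the tables of the tests can be computed in time polynomial in $s$ and in the number of outcomes.

\subsection{From tests to prisoners' dilemmas}

Let $H_1,\dots,H_k$ be functions from the outcomes of some workers to $[-2,2]$. We define a game $\Gamma(H)$. Its players are the workers and, for each $r$, two \emph{voters} of $H_r$. A voter may have any number $m\ge2$ of actions. Every player has a distinguished action, called $0$. An outcome, or a mixed profile, is \emph{open} if no voter ever plays $0$ in it.

At the outcome $\zero=(0,\dots,0)$ all payoffs are $0$. At any other outcome $a$, worker $i$ receives
\[
4\,[a\text{ is open}]-1-[a_i\ne0],
\]
and a voter of $H_r$ receives
\[
\begin{cases}
H_r(a)&\text{if $a$ is open},\\
3&\text{if she is the only voter playing $0$},\\
-1&\text{if she and some other voter play $0$},\\
-4&\text{if she does not play $0$ and some other voter does}.
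\end{cases}
\]

\begin{lemma}\label{dilemma}
Change every payoff of $\Gamma(H)$ by at most $1/8$. In the resulting game:
\begin{enumerate}
\item[(a)] action $0$ is strictly dominant for every player;
\item[(b)] if some open profile gives every voter more than $\zero$ does, there is no strong Nash equilibrium;
\item[(c)] if at every open profile the two voters of some $H_r$ both receive less than at $\zero$, then every deviation of a coalition from $\zero$ strictly harms one of its members.
\end{enumerate}
\end{lemma}
\pf
In $\Gamma(H)$, switching to action $0$ always gains at least $1$. This proves (a), and $\zero$ is the only Nash equilibrium. At an open profile every worker receives at least $2-1/8$. So in case (b) the grand coalition strictly improves on $\zero$.

For (c), suppose first that some voter is outside the coalition. She plays $0$, so no outcome is open and no member is the only voter playing $0$. Every member then receives at most $-7/8$ at each possible outcome other than $\zero$, and is harmed.

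Suppose now that all voters are members. If open outcomes have positive probability, conditioning on them gives again a product distribution, which is an open profile. Choose $r$ for this profile as in the hypothesis. Otherwise choose any $r$. Consider the sum of the payoffs of the two voters of $H_r$. Conditionally on an open outcome, its expectation is smaller than its value at $\zero$. At an outcome that is neither open nor $\zero$, the sum is at most $-1$ in $\Gamma(H)$, hence at most $-3/4$ after the change, whereas at $\zero$ it is at least $-1/4$. So the expected sum decreases, and one of the two voters is harmed.\newendproof

We can now state the reduction. Put $\sigma_n=2^{-\lceil\sqrt n\rceil}$ and
\[
K(n,m)=n\min\{n,m\}\log(n+m).
\]

\begin{thm}\label{lower}
There are constants $c>0$ and $n_0$ with the following property. Given $n\ge n_0$, $m\ge2$ and a 3--CNF formula $\varphi$ with at most $cK(n,m)$ clauses, one can compute in time $N^{O(1)}$ a game with $n$ players, $m$ actions each and payoffs in $[-1,1]$, such that after any change of the payoffs by at most $\sigma_n$:
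\begin{itemize}
\item action $0$ is strictly dominant for every player;
\item if $\varphi$ is satisfiable, there is no strong Nash equilibrium;
\item if $\varphi$ is unsatisfiable, $\zero$ is a super strong Nash equilibrium.
\end{itemize}
\end{thm}
\pf
Step 1. Let a system represent $\varphi$ with gap $\gamma$, and put $H_r=F_r+\gamma/2$. Change the payoffs of $\Gamma(H)$ by at most $\gamma/8$, so that the payoffs at $\zero$ lie in $[-\gamma/8,\gamma/8]$. If $\varphi$ is satisfiable, some open profile gives all voters at least $3\gamma/8$. If it is not, every open profile gives the two voters of some test at most $-3\gamma/8$. By Lemma~\ref{dilemma}, the game $\Gamma(H)/4$ has the three stated properties under changes of size $\gamma/32$.

Step 2. We choose the system. If $m>n^2$, use Proposition~\ref{many} with
\[
t=d=\lfloor n/10\rfloor,\qquad q=\lfloor m/d\rfloor\ge\sqrt m .
\]
It accommodates $\Omega(n^2\log m)$ clauses, with gap $n^{-O(1)}$. If $m\le n^2$, use Proposition~\ref{few} with
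\[
d=\min\{m-1,\lfloor n/10\rfloor\},\qquad \ell=2\lceil n^{1/4}\rceil,\qquad t=\lfloor n/(16\ell)\rfloor .
\]
It accommodates $\Omega(nd\log n)$ clauses, with gap $2^{-O(n^{1/4}\log n)}$. In both cases the number of clauses is $\Omega(K(n,m))$, and $\gamma/32\ge\sigma_n$ for large $n$.

Step 3. There are at most $n/2$ workers and $4d+4\le n/2$ voters, and nobody has more than $m$ actions. Before forming $\Gamma(H)$, add workers on whom no test depends, and duplicate actions of the workers, until the game has exactly the required size. The system still represents $\varphi$ with the same gap.\newendproof

To apply ETH, the pairs $(n,m)$ under consideration must not be too sparse. Call a set of pairs \emph{regular} if, for every large $s$, one can compute in time polynomial in $s$ a pair in the set with $s\le K(n,m)\le2s$. For instance, one gets a regular set by fixing $n$, by fixing $m$, or by requiring $m=n$ or $m=2^n$.

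\begin{cor}\label{tight}
Under the randomized ETH there are $\eps>0$ and $n_1$ such that the following hold.
\begin{enumerate}
\item[(i)] Take any regular set of pairs $(n,m)$ with $n\ge n_1$. On the corresponding games, no algorithm handles $\sigma_n$--perturbations in time $(n+m)^{\eps n\min\{n,m\}}$.
\item[(ii)] On the class of all games, no algorithm handles $\lceil\log N\rceil^{-4}$--perturbations in time $N^{\eps\log N}$.
\end{enumerate}
In particular, deciding the existence of a strong Nash equilibrium is not in Smoothed--$\mathcal{P}$, even when the number $m\ge2$ of actions is fixed.
\end{cor}
\pf
(i) For every $m\ge2$ we have
\begin{equation}\label{ratio}
\frac{K(n,m)}{\log N}=\frac{\min\{n,m\}\log(n+m)}{\log m}\ge\log n .
\end{equation}
Given a formula with $s$ clauses, choose a pair with $\lceil s/c\rceil\le K(n,m)\le2\lceil s/c\rceil$. Build the game of Theorem~\ref{lower}, perturb it, and run the algorithm. This decides satisfiability with probability at least $2/3$, in time $2^{\eps K}N^{O(1)}\le2^{(\eps+O(1/\log n_1))K}$. For small $\eps$ and large $n_1$, this contradicts the randomized ETH.

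(ii) Use Proposition~\ref{many} with $t=1$, $d=\lceil\sqrt{3s}\rceil$ and $q=3^d$. Apply Step~1 of the last proof, with two actions per voter. Then $N=(d3^d)^22^{4d+4}=2^{\Theta(\sqrt s)}$, and the game tolerates changes of size $1/(1024d^3)\ge\lceil\log N\rceil^{-4}$ for large $s$. The running time $N^{\eps\log N+O(1)}$ is $2^{O(\eps s)+o(s)}$, and we conclude as before.

The last claim follows from (i) and (\ref{ratio}), because $1/\sigma_n\le N$.\newendproof

Together with Theorem~\ref{upper}, this proves the table in the Introduction.

\section{Perturbations of constant size}

Noise of constant size is much larger than the gap $\gamma$, and it disturbs the construction in two places. It changes the payoffs at open profiles, and it changes the payoffs at $\zero$ with which they are compared. We remove the first effect by making every successful deviation average over exponentially many outcomes. We remove the second by offering many candidate equilibria, at one of which the noise of all the voters is almost maximal.

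\begin{thm}\label{constant}
Let a system with $k$ tests and $N_0$ outcomes represent $\varphi$ with gap $\gamma\le1/100$. By adding $O(k\log(1/\gamma)+\log\log(4N_0))$ players with two actions each, one can construct in polynomial time in its size a game with payoffs in $[-1,1]$ and the following property. With probability at least $0.99$, its $\frac1{400}$--perturbation has no strong Nash equilibrium if $\varphi$ is satisfiable, and has a super strong Nash equilibrium if $\varphi$ is unsatisfiable.
\end{thm}
\pf
We use payoffs in $[-4,4]$ and $\sigma=1/100$, and divide by $4$ at the end. Let $h=\lceil C(k\log(1/\gamma)+\log\log(4N_0))\rceil$, where $C$ is a large absolute constant.

Add $h$ workers with actions $0,1$, called \emph{mixers}. Let $Y$ be the number of mixers playing $1$ minus the number playing $0$. Add the tests
\[
F_{k+1}=[\,Y\ge\sqrt h/4\,]-\tfrac14,\qquad F_{k+2}=[\,Y\le-\sqrt h/4\,]-\tfrac14 .
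\]
Put $H_r=F_r+\sigma+\gamma/2$ for $r=1,\dots,k+2$, and form $\Gamma(H)$ with two actions per voter.

Then add $h$ pairs of \emph{selectors}, with actions $0,1$. They do not affect the payoffs of the other players. An outcome is a \emph{candidate} if all workers and voters play $0$ and the two selectors of every pair play the same action. At a candidate, the members of a pair receive $(0,-1)$ if they play $0$, and $(-1,0)$ if they play $1$. At every other outcome all selectors receive $-3$.

Step 1. We find a good candidate. Each noise term is at least $\sigma-\gamma/8$ with probability at least $\gamma/8$. The $2^h$ candidates have independent noise, and $2^h(\gamma/8)^{2k+4}\ge10$ for large $C$. So, with probability at least $1-e^{-10}$, there is a candidate $a^*$ at which every voter receives at least $\sigma-\gamma/8$.

Step 2. We show that the noise averages out. Let $\mathcal X$ be the set of mixed profiles of the mixers at which $F_{k+1}$ and $F_{k+2}$ are both at least $-1/8$. By the central limit theorem, both tests are positive at the uniform profile when $h$ is large.

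At $x\in\mathcal X$, the events $Y\ge\sqrt h/4$ and $Y\le-\sqrt h/4$ each have probability at least $1/8$. On one of them, $Y$ is at distance at least $\sqrt h/4$ from its mean. Writing $p_i$ for the probability that mixer $i$ plays $1$, we get $\sum_i4p_i(1-p_i)=\operatorname{Var}Y\ge h/128$. Hence the squares of the probabilities of the $2^h$ outcomes of the mixers sum to
\[
\prod_i\big(1-2p_i(1-p_i)\big)\le e^{-h/256}.
\]
Fix such an $x$, a voter, and actions for all players other than the mixers. The change of the voter's expected payoff is a weighted sum of independent noise terms of mean zero. By Hoeffding's inequality, its absolute value exceeds $\gamma/16$ with probability at most
\[
2\exp\big(-(\gamma/16)^2e^{h/256}\big)\le2\exp\big(-e^{h/512}\big).
\]
Divide $[0,1]^h$ into $2^{h^2}$ cubes of side $2^{-h}$, and choose a point of $\mathcal X$ in each cube that meets $\mathcal X$. Take a union bound over these points, the voters and the actions of the other players. There are $N_02^{O(h^2)}$ cases, so for large $C$ the failure probability is below $1/200$. By (\ref{lip}), moving within a cube costs at most $2h2^{-h}\le\gamma/16$. Averaging over the actions of the other players, we obtain:
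\begin{quote}
$(*)$ at every profile in which the mixers play in $\mathcal X$, the noise changes the expected payoff of each voter by at most $\gamma/8$.
\end{quote}
From now on we assume that $a^*$ exists and $(*)$ holds. This has probability at least $0.99$.

Step 3. Let $\varphi$ be satisfiable. For any fixed actions of the selectors, the other players face a game covered by Lemma~\ref{dilemma}. So in every Nash equilibrium all workers and voters play $0$ and receive at most $\sigma$. Let them deviate together. The voters play $1$, the mixers randomize uniformly, and the original workers make $F_1,\dots,F_k$ nonnegative. Every worker receives at least $2-\sigma$. By $(*)$, every voter receives at least $\sigma+3\gamma/8$. So there is no strong Nash equilibrium.

Step 4. Let $\varphi$ be unsatisfiable. We show that every deviation from $a^*$ strictly harms some member of the coalition. In this step, suppose that no selector changes her strategy. Consider an open profile. If the mixers play outside $\mathcal X$, the voters of $H_{k+1}$ or of $H_{k+2}$ receive at most $-1/8+2\sigma+\gamma/2<0$. If they play in $\mathcal X$, take $r\le k$ with $F_r\le-\gamma$. By $(*)$, the voters of $H_r$ receive at most $\sigma-3\gamma/8$. In both cases two voters of the same test receive less than at $a^*$, and Lemma~\ref{dilemma}(c) applies.

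Step 5. Suppose that some selector changes her strategy. For the $j$--th pair, let $\alpha_j$, $\beta_j$ and $\mu_j$ be the probabilities that neither member, both members and exactly one member switch action. The members randomize independently, so $\mu_j\ge2\sqrt{\alpha_j\beta_j}$.

If $\beta_j>\alpha_j$ for some $j$, both members of that pair belong to the coalition. Consider the one whose unperturbed payoff at $a^*$ is $0$. Her unperturbed payoff is never positive, and it is at most $-1$ with probability at least $1-\alpha_j>1/2$. So she loses at least $1/2-2\sigma>0$.

Otherwise $\beta_j\le\alpha_j$, and hence $\beta_j\le\mu_j$, for all $j$. Let $\mathcal A$ be the event that all pairs agree and some pair has switched. Let $\mathcal B$ be the event that some pair disagrees. Then
\[
\Pr(\mathcal A)\le\sum_j\beta_j\prod_{i\ne j}(1-\mu_i)\le\sum_j\mu_j\prod_{i\ne j}(1-\mu_i)\le\Pr(\mathcal B).
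\]
Since some selector has changed her strategy, $\mathcal A\cup\mathcal B$ has positive probability, and so $\Pr(\mathcal B)>0$. That selector gains at most $1+2\sigma$ on $\mathcal A$ and loses at least $2-2\sigma$ on $\mathcal B$. Outside these events she gains nothing, because the outcome is either $a^*$ or not a candidate. So she is harmed.

By Steps~4 and~5, $a^*$ is a super strong Nash equilibrium.\newendproof

\begin{cor}\label{constantcor}
Under the randomized ETH there is $\eps>0$ such that, for every fixed $\sigma\in(0,1/400]$, no algorithm handles $\sigma$--perturbations
\begin{enumerate}
\item[(i)] in time $N^{\eps\log\log N}$ on games with two actions per player;
\item[(ii)] in time $N^{\eps\log N/\log\log N}$ on all games.
\end{enumerate}
\end{cor}
\pf
Scaling the game down, we may apply Theorem~\ref{constant} with any $\sigma\le1/400$. An algorithm as in the statement then decides satisfiability with probability at least $2/3-0.01$, which repetition raises above $2/3$. It remains to compute the sizes for a formula with $s$ clauses.

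(i) Use Proposition~\ref{few} with $d=1$, $\ell=2\lceil s^{1/4}\rceil$ and the least admissible $t$. There are four tests and $O(s/\log s)$ workers, and $\log(1/\gamma)=O(s^{1/4}\log s)$. The final game has $n=O(s/\log s)$ players with two actions each. Thus $N=2^{o(s)}$ and $N^{\log\log N}=n^n=2^{O(s)}$.

(ii) Use Proposition~\ref{many} with $t=1$, $q=d^d$ and the least admissible $d$, so that $d^2\log d=\Theta(s)$. The final game has $\log N=\Theta(d\log d)$. Thus $N=2^{o(s)}$ and $N^{\log N/\log\log N}=2^{O(s)}$.\newendproof

The bound in (i) matches Theorem~\ref{upper}. So, for two--action games, the order of the exponent is the same for perturbations of constant size as for exponentially small ones.

\section{Concluding remarks}

We determined the smoothed complexity of strong Nash equilibrium up to a constant factor in the exponent, assuming the randomized ETH for the lower bounds. A perturbation removes mixed strong Nash equilibria, and their absence can be certified within the time needed to check the pure ones. It does not remove mixed \emph{deviations}, and these make the problem quasi--polynomially hard. All the bounds hold for super strong Nash equilibria as well.

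The reductions also apply to two worst--case problems, under the deterministic ETH. First, in the games of Theorem~\ref{lower} the outcome $\zero$ is Pareto efficient exactly when $\varphi$ is unsatisfiable. So the exponent of order $n^2$ in the verification algorithm of~\cite{GRS1} is optimal, already for pure profiles. Second, a system can be read as a game in which the workers try to hold down one more player, who chooses $r$ and receives $-F_r$. Proposition~\ref{many} then shows that the exponent in the minmax algorithm of~\cite{HHMS}, which is the number of players times the number of actions of the threatened player, has the right order. Proposition~\ref{few} shows that the minmax value of a player with four actions, against opponents with two actions each, requires time $N^{\Omega(\log\log N)}$.

Two questions remain. We do not know whether the factor $\log\log N$ in Corollary~\ref{constantcor}(ii) can be removed. Also, Condition~3 relies on the grand coalition. Equilibria that resist only coalitions of at most two players are generically pure as well~\cite{BGLS}, but we do not know whether an exact algorithm can find them in smoothed polynomial time, even with three players.

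\end{document}
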